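# Leveraged $k$-NN Does Not Need Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbors ($k$-NN) rule is a local method. In general, it reaches the Bayes error only if the $k$ voters are a vanishing fraction of the $m$ examples. Piro, Nock, Nielsen and Barlaud proposed to learn one coefficient per voter by boosting (MLNN), and they bounded the training error under a weak index assumption.

We show that learning these coefficients removes the need for locality. Suppose that the features have a density on $\mathbb R^d$, $d\ge2$, which is locally bounded away from zero and infinity, and that $k/m\to p\in[1/2,1)$. Then every smooth compactly supported function is *exactly* a population leveraged vote. It follows that MLNN, with a greedy oracle and clipped steps, is Bayes consistent although half of the sample or more votes at every query. Its weak index assumption holds, with constants independent of $m$, until the surrogate risk is nearly optimal.

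With the logistic surrogate and tail conditions, consistency extends to all but countably many $p\in(0,1)$. For $p\geq1/2$ and two classes with smooth log-odds, the excess error decays with an exponent that does not depend on $d$, even if the density is nowhere continuous. The proofs rest on a wave equation on the space of balls.

## 1 Introduction

We study multiclass classification by a vote among nearest neighbors. The theory of such votes is built on locality. Stone [2] proved that $k$-NN is consistent when $k\to\infty$ and $k/m\to0$, and neither condition can be dropped for uniform voting [3]. Later improvements keep the same principle. This is true of optimal rank weights [4], of extrapolation across several values of $k$ [5], and of prototype rules for metric spaces [6,7].

Locality is costly in high dimension. Under standard regularity conditions, the best nonnegative rank weights have excess error of order $m^{-4/(d+4)}$ [4]. The faster rates of [4,5] use signed weights and rely on smoothness of the density.

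Piro et al. [1] took another route. Their algorithm MLNN treats each example as a weak classifier, which votes wherever it is among the $k$ nearest neighbors, and learns its *leveraging coefficient* by boosting. They proved that the training error decays exponentially as long as a *weak index assumption* (WIA) holds. Other surrogates and posterior estimation were studied in [8,9,10], also under weak learning assumptions.

This leaves open whether boosting only refines a local average, or produces a classifier of a different kind. The general consistency theory of boosting [11] does not settle the matter. It assumes that the weak classifiers span a rich enough space, and here they are determined by the unknown distribution.

We answer the question in the regime $k/m\to p>0$, where neighborhoods never shrink. Uniform voting then fails outright, since a class of prior probability below $p/C$, among $C$ classes, is eventually never predicted. We prove that leveraged voting is a universal approximator in this regime. From this we derive the WIA, Bayes consistency, and rates whose exponent does not depend on the dimension. To our knowledge, these are the first nonparametric consistency results for a $k$-NN vote with non-shrinking neighborhoods.

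Our main tool has a long history. The link between spherical means and wave equations is classical [13]. Integrals over spherical caps solve the wave equation on de Sitter space; see Nakata [14] for the two-sphere and de Boer et al. [15] for every dimension. The latter work also identifies causality with inclusion of caps, and discusses the symmetry between a cap and its complement. Webber and Quinto [16] study spherical transforms with a smooth variable radius by microlocal methods.

What we add is a geometric observation and a regularity estimate. Balls of equal probability form a spacelike surface, and when that probability is at least $1/2$, no signal travels from any of them to the complement of another. The estimate shows that this surface is regular enough even when the density is only measurable.

Sec. 2 presents the algorithm and states the theorems. Sec. 3 applies them to examples, and Sec. 4 concludes. All proofs are in the appendix.

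## 2 Method

### 2.1 Problem statement and notations

The training set consists of $m$ independent examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and $d\ge2$. Following [1,18], class $c\in\{1,\dots,C\}$ is encoded by the vector $y^c$ whose $c$-th entry is $1$ and whose other entries are $-1/(C-1)$.

A classifier is a map $h:\mathbb R^d\to\mathbb R^C$ whose entries sum to zero, and it predicts a class of largest score. Its error probability is $L(h)$, and $L^*$ is the Bayes error. The features have law $\mu$ and density $\rho$, and the class posteriors are $P_c(x)$. We use three conditions:

- **(D)** On every bounded set, $\rho$ is bounded above and below by positive constants.
- **(T)** $\rho(x)=O(|x|^{-2d})$ as $|x|\to\infty$.
- **(P)** Either $C=2$, or every $P_c$ is positive almost everywhere.

Condition (D) is assumed throughout, and the others only where stated. Square brackets denote indicators, $B(x,r)$ is a closed Euclidean ball, and
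$$n=\lfloor d/2\rfloor+1 .$$
The letter $K$ denotes constants that may depend on $d$, $C$, $p$ and the distribution, but not on $m$.

### 2.2 Leveraged $k$-NN with large neighborhoods

Write $j\sim_k x$ if $x_j$ is among the $k$ training points nearest to $x$. A training point is not counted as its own neighbor. The leveraged rule of [1], with the $k$-NN kernel, is
$$h_\alpha(x)=\sum_{j\sim_k x}\alpha_j\,y_j,\qquad \alpha\in\mathbb R^m. \tag{1}$$
Neighbors are always taken in the full training set. Examples with $\alpha_j=0$ cast no vote, but they help to determine the size of the neighborhood.

For $p\in(0,1)$, let $B_x=B(x,r_p(x))$ be the ball centered at $x$ with $\mu(B_x)=p$. The function $r_p$ is 1-Lipschitz. When $k/m\to p$, the population counterpart of a coordinate of (1) is
$$\mathcal Aa(x)=\int_{B_x}a(z)\,dz,\qquad a\in L^1(\mathbb R^d). \tag{2}$$

### 2.3 Multiclass surrogate risk minimization

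Let $\psi$ be the exponential loss $e^{-u}$ of [1] or the logistic loss $\log(1+e^{-u})$ considered in [8]. The surrogate risk is $\mathcal R(h)=\mathbb E\,\psi(\langle y,h(x)\rangle/C)$, and $\mathcal R^*$ is its infimum over all measurable classifiers. With the edge matrix $\mathrm r_{ij}=[j\sim_k x_i]\langle y_i,y_j\rangle/C$, the training risk is
$$\widehat{\mathcal R}(\alpha)=\frac1m\sum_{i=1}^m\psi\big((\mathrm r\alpha)_i\big).$$
The nonzero entries of $\mathrm r$ equal $1/(C-1)$ or $-1/(C-1)^2$.

### 2.4 The MLNN algorithm

**Algorithm 1.** Start from $\alpha=0$ and repeat:

- **[I.0]** Let $w_i=|\psi'((\mathrm r\alpha)_i)|/m$, and choose $j$ maximizing $|\sum_iw_i\mathrm r_{ij}|$.
- **[I.1]** Choose the increment $\delta\in[-1,1]$ of $\alpha_j$ that minimizes $\widehat{\mathcal R}$.
- **[I.2]** Let $\alpha_j\leftarrow\alpha_j+\delta$.

Let $w_j^+$ and $w_j^-$ be the sums of the $w_i$ over $\mathrm r_{ij}>0$ and over $\mathrm r_{ij}<0$. For the exponential loss, $\delta$ is the step $\frac{(C-1)^2}{C}\log\frac{(C-1)w_j^+}{w_j^-}$ of [1], clipped to $[-1,1]$.

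Algorithm 1 is thus MLNN with two choices made. The oracle, which [1] leaves free, picks the steepest coordinate. Steps are kept finite by clipping, where [1] uses additive smoothing.

We write $\alpha^{(T)}$ and $h_T$ for the coefficients and the classifier after $T$ rounds. We write $\hat h$ for the classifier among $h_0,\dots,h_m$ with the fewest errors on an independent validation set of size $m$.

### 2.5 Properties of MLNN

The first theorem is the central one.

**Theorem 1 (exact representation).** *Let $1/2\le p<1$. For every compactly supported $f\in C^n(\mathbb R^d)$ there is $a\in L^1(\mathbb R^d)$ such that*
$$f(x)=\int_{B_x}a(z)\,dz\qquad\text{for all }x\in\mathbb R^d .$$
*If (T) holds and $f$ is supported in $B(0,R)$ with $R\ge1$, then $a$ can be chosen with*
$$\|a\|_{L^1}+\|a\|_{L^2}\le KR^{4n}\|f\|_{C^n}.$$

For instance, votes can cancel everywhere except on an arbitrarily small bump, although every ball $B_x$ carries at least half of the probability. For smaller $p$ we obtain an approximate version.

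**Theorem 2.** *Assume (T). There is an at most countable set $E\subset(0,1/2)$, depending only on $\rho$, such that the functions (2) are dense in $L^1(\mu)$ for every $p\in(0,1)\setminus E$.*

This is an analogue, for balls of equal probability, of Ungar's theorem on spherical caps of equal radius [17]. We now return to the algorithm.

**Theorem 3 (consistency and the WIA).** *Assume (P) and $k/m\to p\in(0,1)$. Suppose that either*

*(a) $p\ge1/2$, with either loss; or*

*(b) (T) holds, $p\notin E$, and the loss is logistic.*

*Then $L(\hat h)\to L^*$ almost surely. Moreover, for every $\epsilon>0$ there are constants $T_0$ and $\gamma>0$, independent of $m$, for which the following hold almost surely.*

1. *For each fixed $T\ge T_0$, $\ \limsup_m L(h_T)\le L^*+\epsilon$.*
2. *For all large $m$, in every round that starts with $\widehat{\mathcal R}>\mathcal R^*+\epsilon$, the chosen index satisfies the WIA of [1]:*
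$$\Big|\frac{w_j^+}{w_j^++w_j^-}-\frac1C\Big|\ge\gamma,\qquad \frac{w_j^++w_j^-}{\|w\|_1}\ge\gamma .$$

By the first item, the number of voting prototypes needed for a given accuracy stays bounded as the sample grows.

**Theorem 4 (dimension-free exponent).** *Let $C=2$, $1/2\le p<1$ and $|k-pm|\le\sqrt m$, and use the logistic loss. Suppose that, for some positive $\beta,c_1,c_2$,*
$$K^{-1}e^{-c_1|x|^\beta}\le\rho(x)\le Ke^{-c_2|x|^\beta}. \tag{3}$$
*Suppose also that $f^*=\log(P_1/P_2)$ is of class $C^n$, and that its derivatives of orders $0$ to $n$ grow at most polynomially. Put $\vartheta=c_2/(c_2+2^\beta c_1)$. Then*
$$\mathbb E\,L(\hat h)-L^*\le m^{-\min(1/14,\ \vartheta/2)+o(1)} .$$
*If instead $\widehat{\mathcal R}$ is minimized subject to $\|\alpha\|_1\le A$, with $A\in\{1,\dots,m\}$ chosen by validation, the bound is $m^{-\vartheta/2+o(1)}$.*

## 3 Examples

### 3.1 Arbitrary supports and posteriors

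Suppose only that $\rho$ is locally bounded. Fix $\lambda\in(0,1)$. Replace each training and validation example, independently with probability $\lambda$, by a standard Gaussian point with a uniformly random label.

The new distribution satisfies (D) and (P). Under it, every classifier has error $(1-\lambda)L(h)+\lambda(1-1/C)$. Theorem 3 therefore shows that MLNN with $k=\lceil m/2\rceil$, run on the modified sample, is Bayes consistent for **every** distribution whose features have a locally bounded density.

### 3.2 Gaussian mixtures and rough perturbations

Let each of two classes be a finite mixture of Gaussians with identity covariance. Then (3) holds with $\beta=2$ and with $c_1/c_2$ arbitrarily close to $1$. The log-odds is a difference of log-sum-exps of quadratics, so its derivatives grow polynomially. Theorem 4 gives the rate $m^{-1/14+o(1)}$ for Algorithm 1 and $m^{-1/10+o(1)}$ for the constrained minimizer, in every dimension $d\geq2$. For comparison, the exponent $4/(d+4)$ equals $1/33$ at the dimension $d=128$ used in [1].

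Now multiply both class densities by one measurable function lying between two positive constants, and renormalize. The log-odds changes at most by a constant, so our rates are unchanged. The density may now be nowhere continuous, which is outside the smoothness assumptions behind the higher-order rates of [4,5].

We do not claim minimax optimality. Local polynomial estimators, which use the coordinates of the data, also exploit smoothness of the posterior alone [19]. The point of Theorem 4 is that a $k$-NN vote does so, with a single $k$ and with no access to the features beyond neighbor lists.

## 4 Conclusion

Boosting turns $k$-NN from a local average into a global approximation scheme. Stone's condition $k/m\to0$ is no longer needed, the weak index assumption follows from the geometry of balls, and the exponent of the rate need not deteriorate with the dimension.

Some questions remain. We do not know whether $E$ is empty, or whether the exponential loss gives consistency for $p<1/2$. The exponent $1/14$ is probably not sharp. Finally, the constants and the required smoothness depend on $d$, so our bounds do not show that a large $k$ is preferable at a given sample size.

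## 5 Appendix

### 5.1 Caps and waves

We identify $X=(\xi,t)\in M=S^d\times(0,\pi)$ with the closed spherical cap of center $\xi$ and angular radius $t$. The closure of its complement is $\bar X=(-\xi,\pi-t)$. Two caps are *nested* if one contains the other. Let $N$ be the north pole, and let $M_0$ be the open set of caps that do not contain $N$. The symbols $\nabla$ and $\Delta$ act on $\xi$.

A *wave* is a solution on $M$ of
$$u_{tt}-(d-1)\cot t\;u_t=\Delta u. \tag{4}$$
This equation is invariant under rotations and under $X\mapsto\bar X$. A wave is *odd* if $u(\bar X)=-u(X)$. For integers $j\ge1$, put
$$\|u\|_{(j)}=\|u(\cdot,\pi/2)\|_{H^j(S^d)}+\|u_t(\cdot,\pi/2)\|_{H^{j-1}(S^d)} .$$

The graph $\Sigma$ of a function $\tau:S^d\to[\kappa,\pi-\kappa]$ is *$\kappa$-spacelike* if $\tau$ is $(1-\kappa)$-Lipschitz. Integrals over $\Sigma$ are taken with respect to $d\xi$.

We use the standard existence and propagation theorem [20, Thm. 3.2.11]. If such a $\tau$ is smooth, any smooth values of $(u,u_t)$ on $\Sigma$ are taken by a unique smooth wave. This wave vanishes at $(\xi,t)$ unless $\operatorname{dist}(\xi,\xi_1)\le|t-t_1|$ for some $(\xi_1,t_1)$ in the support of the data. In particular:

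**(F)** *The wave vanishes at every cap that is not nested with any cap in the support of its data.*

Put $s=(d+1)/2$, so that $n\ge s$. For $a\in L^1(S^d)$, define
$$U_a(X)=\int_Xa-\frac12\int_{S^d}a .$$
The next lemma is essentially known (see [14,15]). We include a proof for the sake of the norm estimate.

**Lemma 1.** *The map $a\mapsto U_a$ is a bijection from $C^\infty(S^d)$ onto the smooth odd waves, and $\|U_a\|_{(j)}\asymp\|a\|_{H^{j-s}}$.*

*Proof.* Clearly $U_a$ is smooth and odd. Let $a$ be a spherical harmonic of degree $\ell$, and let $Z_\ell$ be the corresponding Gegenbauer polynomial, normalized by $Z_\ell(1)=1$. The Funk–Hecke formula gives $\int_Xa=|S^{d-1}|\,G_\ell(t)\,a(\xi)$, where
$$G_\ell(t)=\int_0^tZ_\ell(\cos t')\sin^{d-1}t'\,dt' .$$
The Gegenbauer equation gives $\ell(\ell+d-1)G_\ell(t)=\sin^dt\;Z_\ell'(\cos t)$, and (4) follows.

At $t=\pi/2$, the data of $U_a/|S^{d-1}|$ are $(0,Z_\ell(0)a)$ for even $\ell$ and $(G_\ell(\pi/2)a,0)$ for odd $\ell$. In these two cases, respectively,
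$$|Z_\ell(0)|=\prod_{0\le i<\ell/2}\frac{2i+1}{2i+d}\asymp(1+\ell)^{1-s},\qquad |G_\ell(\pi/2)|=\frac1d\prod_{0\le i<(\ell-1)/2}\frac{2i+1}{2i+d+2}\asymp\ell^{-s}.$$
By uniqueness, a wave is odd exactly when $u(\cdot,\pi/2)$ is an odd function of $\xi$ and $u_t(\cdot,\pi/2)$ is an even one. Expanding in harmonics proves the lemma. ∎

Below, $\partial^iu$ stands for the derivatives of order $i$ in $(\xi,t)$, computed in a fixed finite atlas.

**Lemma 2.** *For every smooth wave $u$ and every $\kappa$-spacelike $\Sigma$,*
$$\|u\|_{(j)}\asymp\sum_{i\le j}\|\partial^iu\|_{L^2(\Sigma)},$$
*with constants depending only on $d,j,\kappa$.*

*Proof.* Let $\mathcal E=u_t^2+|\nabla u|^2+u^2$. By (4), we have $|\partial_t\mathcal E-2\operatorname{div}(u_t\nabla u)|\le K\mathcal E$ for $\kappa\le t\le\pi-\kappa$. The flux $\int_\Sigma(\mathcal E+2u_t\nabla u\cdot\nabla\tau)$ lies between $\kappa\int_\Sigma\mathcal E$ and $2\int_\Sigma\mathcal E$. Apply the divergence theorem and Gronwall's inequality along the graphs of $(1-\theta)\pi/2+\theta\tau$, $0\le\theta\le1$. This proves the case $j=1$.

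For general $j$, apply this case to the waves $\Omega u$, where $\Omega$ is a product of at most $j-1$ infinitesimal rotations of coordinate planes. These vector fields span the tangent spaces of $S^d$, and (4) eliminates repeated derivatives in $t$. ∎

### 5.2 Caps of equal probability

Let $b$ be a bounded probability density on $S^d$ that is bounded away from zero on compact subsets of $S^d\setminus\{N\}$. Let $b_\nu$ be smooth averages of $b$ over shrinking neighborhoods of the identity in the rotation group. They are positive and uniformly bounded, and they tend to $b$ in $L^1$. Put $F(X)=\int_Xb$ and $F_\nu(X)=\int_Xb_\nu$. The level sets $\Sigma_p=\{F=p\}$ and $\Sigma_{p,\nu}=\{F_\nu=p\}$ are graphs of functions $\tau_p$ and $\tau_{p,\nu}$.

Fix a compact interval $I\subset(0,1)$. Since $b$ is bounded, the graphs with $p\in I$ all lie in one slab $Q=\{t_0\le t\le\pi-t_0\}$, with $t_0>0$.

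**Lemma 3.** *There is $\kappa\in(0,t_0]$ such that, on $Q$ and for large $\nu$,*
$$\kappa\le\partial_tF_\nu\le1/\kappa,\qquad|\nabla F_\nu|\le(1-\kappa)\,\partial_tF_\nu. \tag{5}$$
*Hence, for $p\in I$, the graphs $\Sigma_{p,\nu}$ are smooth and $\kappa$-spacelike, $\tau_{p,\nu}\to\tau_p$ uniformly, and $\Sigma_p$ is $\kappa$-spacelike. For distinct $p,p'\in I$,*
$$\kappa\le\frac{\tau_{p'}-\tau_p}{p'-p}\le\frac1\kappa. \tag{6}$$

*Proof.* For a tangent vector $e$ at $\xi$,
$$(\partial_t+\partial_e)F_\nu=\sin^{d-1}t\int b_\nu(\xi\cos t+\omega\sin t)\,(1+\langle e,\omega\rangle)\,d\omega, \tag{7}$$
where $\omega$ ranges over the unit tangent vectors at $\xi$. This gives the upper bound on $\partial_tF_\nu$.

Let $|e|=1$. The directions $\omega$ for which $\xi\cos t+\omega\sin t$ is within $\delta$ of $N$ form a set of diameter at most $2\delta/\sin t_0$. Since $d\ge2$, for a small fixed $\delta$ this set has at most a quarter of the total measure. It therefore carries at most half of $\int(1+\langle e,\omega\rangle)\,d\omega$.

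In the remaining directions, $b_\nu$ is bounded below uniformly in large $\nu$. So $\partial_tF_\nu-|\nabla F_\nu|$ is bounded below by a positive constant, which proves (5). The other claims follow from implicit differentiation and from $|F_\nu-F|\le\|b_\nu-b\|_{L^1}$. ∎

The next estimate is the reason why the density needs no smoothness.

**Lemma 4.** *Let $\phi\in C^\infty(M)$ and $p\in I$. Let $v$ be the wave with $(v,v_t)=(\phi,\phi_t)$ on $\Sigma_{p,\nu}$. Then $\|v\|_{(n)}\le K\|\phi\|_{C^n(Q)}$ for all large $\nu$, with $K$ independent of $\nu$ and $\phi$.*

*Proof.* In this proof, write $F,\Sigma,\tau$ for $F_\nu,\Sigma_{p,\nu},\tau_{p,\nu}$.

*Step 1: derivatives of $F$ on $\Sigma$.* We claim that
$$\|\partial^jF\|_{L^{q_j}(\Sigma)}\le K\qquad\text{for }2\le j\le n-1,\quad q_j=\frac{2(n-2)}{j-1}. \tag{8}$$
There is nothing to prove if $n=2$.

Take a smooth dyadic decomposition $b_\nu=\sum_{\lambda=1,2,4,\dots}b^\lambda$. Here $b^\lambda$ contains only harmonics of degree at most $2\lambda$ and, when $\lambda>1$, at least $\lambda/2$. Smooth spectral cutoffs are uniformly bounded in the supremum norm [21, Sec. 2.6], so $\|b^\lambda\|_\infty\le K$.

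Infinitesimal rotations commute with $a\mapsto U_a$. By Bernstein's inequality, each of them increases the supremum norm of a polynomial of degree $2\lambda$ by a factor of at most $2\lambda$. Formula (7) bounds the first derivatives of $U_a$ by $K\|a\|_\infty$. Using (4) for repeated derivatives in $t$, we get
$$\|\partial^jU_{b^\lambda}\|_{L^\infty(Q)}\le K\lambda^{j-1}.$$
On the other hand, Lemmas 1 and 2 give
$$\|\partial^jU_{b^\lambda}\|_{L^2(\Sigma)}\le K\lambda^{j-s}.$$
Interpolating, the $L^{q_j}(\Sigma)$ norm is at most $K\lambda^{j-1-(d-1)/q_j}$. The exponent is negative because $2(n-2)<d-1$. Summing over $\lambda$ proves (8).

*Step 2: derivatives of $v$ on $\Sigma$.* On $\Sigma$, the derivatives of $v$ of order at most one equal those of $\phi$. We claim that each derivative of order $j\ge2$ is, on $\Sigma$, a finite sum of terms
$$H(X,\partial F)\;\partial^{j_0}\phi\;\prod_{i\geq1}\partial^{j_i}F,\qquad j_0\le j,\quad j_i\ge2\ \ (i\geq1),\quad\sum_{i\geq1}(j_i-1)\le j-2. \tag{9}$$
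The product may be empty. The functions $H$ are smooth on $\{F_t>|\nabla F|\}$ and do not depend on $\nu$ or $\phi$.

In a chart with inverse metric $(g^{il})$, we have $\tau_i=-F_i/F_t$, and the fields $D_i=\partial_i+\tau_i\partial_t$ are tangent to $\Sigma$. Let $z$ be a derivative of $v$ of order $j-1$, where $j\geq1$. On $\Sigma$,
$$z_{it}=D_iz_t-\tau_iz_{tt},\qquad z_{il}=D_iz_l-\tau_iD_lz_t+\tau_i\tau_lz_{tt}.$$
Differentiating (4) and substituting these identities gives
$$(1-|\nabla\tau|^2)\,z_{tt}=\sum_{i,l}g^{il}(D_iz_l-\tau_iD_lz_t)+\cdots,$$
where the omitted terms are derivatives of $v$ of order at most $j$, with fixed smooth coefficients.

Thus each derivative of order $j+1$ is a combination of derivatives of order at most $j$ and of the $D_i$ applied to them. The coefficients have the form $H(X,\partial F)$. For $j=1$, this gives (9) at order two, with empty products. Applying $D_i$ to a term (9) raises each of $j_0$ and $\sum(j_i-1)$ by at most one. The claim follows by induction.

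By (5), the factors $H$ are uniformly bounded. For $j\le n$, the exponents in (9) satisfy $\sum_i1/q_{j_i}\le1/2$. Hölder's inequality and (8) therefore bound every term in $L^2(\Sigma)$ by $K\|\phi\|_{C^n(Q)}$. Lemma 2 concludes the proof. ∎

The threshold $1/2$ enters only through the following lemma.

**Lemma 5.** *Let $X,Y\in M_0$ have the same mass $p\ge1/2$ under an almost everywhere positive probability density. Then $\bar X$ and $Y$ are not nested. If $X\ne Y$, then $X$ and $Y$ are not nested either.*

*Proof.* The cap $\bar X$ contains $N$, so $\bar X\not\subset Y$. If $Y\subset\bar X$, then $X$ and $Y$ have disjoint interiors and both miss a neighborhood of $N$. This gives $2p<1$, a contradiction. Finally, distinct nested caps have different masses. ∎

### 5.3 Proof of Theorem 1

*Passing to the sphere.* The stereographic map $z\mapsto(2z,|z|^2-1)/(1+|z|^2)$ has Jacobian $J(z)=(2/(1+|z|^2))^d$. It identifies closed Euclidean balls with the caps in $M_0$. Write $\xi=(\xi',\xi_0)\in\mathbb R^d\times\mathbb R$ and $\sigma=\cos t-\xi_0$. Then $M_0=\{\sigma>0\}$, and the cap $(\xi,t)$ is the ball with
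$$\text{center }\ \xi'/\sigma\qquad\text{and radius }\ \sin t/\sigma. \tag{10}$$

Assume first that $f$ is smooth and supported in $B(0,R)$. If (T) holds, let $b=\rho/J$, viewed as a density on the sphere. Otherwise, choose a ball containing every $B_x$ with $|x|\le R$. Outside that ball, replace $\rho$ by the multiple of $J$ that preserves the total mass, and then define $b$ in the same way.

In both cases Sec. 5.2 applies, and $B_x\in\Sigma_p$ for $|x|\le R$. Under (T), $b$ does not depend on $R$, and $B_x\in\Sigma_p$ for all $x$.

Put $\phi(\xi,t)=f(\xi'/\sigma)$ on $M_0$ and $\phi=0$ elsewhere. Where $\phi\neq0$,
$$\sin^2t=|\xi'|^2-\sigma(\xi_0+\cos t)\le R^2\sigma^2+2\sigma\le(2R^2+2)\,\sigma .$$
So $\phi$ is smooth on $M$, its support lies in $M_0$, and $\sigma\ge1/(KR^2)$ on $Q\cap\operatorname{supp}\phi$. The chain rule gives $\|\phi\|_{C^n(Q)}\le KR^{4n}\|f\|_{C^n}$.

*Construction.* Let $v_\nu$ be the wave of Lemma 4. The wave $v_\nu(X)-v_\nu(\bar X)$ is odd, so by Lemma 1 it equals $U_{a_\nu}$ for some $a_\nu$. Since $n\ge s$,
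$$\|a_\nu\|_{L^2(S^d)}\le K\|v_\nu\|_{(n)}\le K\|\phi\|_{C^n(Q)} .$$
Pass to a subsequence that converges weakly in $L^2(S^d)$, and call the limit $\tilde a$.

The data of $v_\nu$ are supported in $\Sigma_{p,\nu}\cap M_0$. For $X$ in this set, Lemma 5 and (F) give $v_\nu(\bar X)=0$. Therefore
$$U_{a_\nu}=\phi\quad\text{on }\Sigma_{p,\nu}\cap M_0 .$$
Every $X\in\Sigma_p\cap M_0$ is a limit of caps $X_\nu\in\Sigma_{p,\nu}\cap M_0$, whose indicators converge to that of $X$ strongly in $L^2$. Hence $U_{\tilde a}(X)=\phi(X)$. This proves
$$U_{\tilde a}(B_x)=f(x) \tag{11}$$
for $|x|\le R$, and for all $x$ under (T).

Without (T), let $|x|>R$. The compact set $\Sigma_p\cap\operatorname{supp}\phi$ consists of balls $B_y$ with $|y|\le R$. By Lemma 5 applied to the original measure $\mu$, neither $B_x$ nor $\bar B_x$ is nested with any of them.

Being nested is a closed condition, and the sets $\Sigma_{p,\nu}\cap\operatorname{supp}\phi$ accumulate only on $\Sigma_p\cap\operatorname{supp}\phi$. So (F) gives $v_\nu(B_x)=v_\nu(\bar B_x)=0$ for large $\nu$. Thus $U_{\tilde a}(B_x)=0$, and (11) holds for all $x$.

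*Conclusion.* For $f\in C^n$, apply the construction to mollifications of $f$, all supported in $B(0,R+1)$. Taking one more weak limit preserves (11) and the norm bound. Finally, view $\tilde a$ as a function on $\mathbb R^d$ and set
$$a=\tilde aJ-\frac{\rho}{2p}\int_{S^d}\tilde a . \tag{12}$$
Then $\mathcal Aa(x)=U_{\tilde a}(B_x)=f(x)$. Under (T), both $J$ and $\rho$ are bounded, so $\|a\|_{L^1}+\|a\|_{L^2}\le K\|\tilde a\|_{L^2(S^d)}$. ∎

### 5.4 Proof of Theorem 2

Let $b=\rho/J$, and let $\mathcal H$ be the completion of the smooth waves in the norm $\|\cdot\|_{(1)}$. By Lemma 2, elements of $\mathcal H$ and their first derivatives have $L^2$ traces on every $\kappa$-spacelike graph $\Sigma$. Hörmander's theorem [22] (see also [23]) states that
$$u\mapsto(u,u_t)|_\Sigma$$
is an isomorphism from $\mathcal H$ onto $H^1(S^d)\times L^2(S^d)$. It allows Lipschitz graphs and smooth lower-order terms. The singularities of $\cot t$ play no role, because only a slab is involved.

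For $u,v\in\mathcal H$, put
$$W(u,v)=\int_\Sigma\sin^{1-d}\tau\,\big(u\,(v_t+\nabla\tau\cdot\nabla v)-v\,(u_t+\nabla\tau\cdot\nabla u)\big).$$
Equation (4) reads $\partial_t(\sin^{1-d}t\;u_t)=\sin^{1-d}t\;\Delta u$. By the divergence theorem and density, $W$ does not depend on $\Sigma$.

Call $p$ *exceptional* if some nonzero $g_p\in L^2(S^d)$ is orthogonal to $U_a|_{\Sigma_p}$ for all smooth $a$. For such $p$, define $v_p\in\mathcal H$ by the data
$$v_p=0,\qquad\partial_tv_p=\frac{\sin^{d-1}\tau_p}{1-|\nabla\tau_p|^2}\,g_p\qquad\text{on }\Sigma_p .$$
On $\Sigma_p$ we have $\nabla v_p=-\partial_tv_p\nabla\tau_p$. Therefore
$$W(u,v_p)=\int_{\Sigma_p}u\,g_p\qquad\text{for all }u\in\mathcal H. \tag{13}$$

By Lemma 1, this vanishes for every smooth odd wave $u$. Computing $W$ on $\{t=\pi/2\}$, we conclude that $v_p(\cdot,\pi/2)$ is odd and $\partial_tv_p(\cdot,\pi/2)$ is even. Computing on the same surface then gives
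$$W(v_p,v_{p'})=0\qquad\text{for all exceptional }p,p'. \tag{14}$$

Suppose that uncountably many values are exceptional. The space $\mathbb R\times L^2(S^d)$ is separable, so there are exceptional $p$ and $p_i\ne p$ with $p_i\to p$ and $g_{p_i}\to g_p$. For every $u\in\mathcal H$,
$$u|_{\Sigma_{p_i}}-u|_{\Sigma_p}-(\tau_{p_i}-\tau_p)\,u_t|_{\Sigma_p}=o(|p_i-p|)\quad\text{in }L^2(S^d). \tag{15}$$
Indeed, for smooth $u$ this follows from (6) and Taylor's formula. In general, the left side has norm at most $K|p_i-p|\,\|u\|_{(1)}$, by Lemma 2 on the graphs interpolating between $\tau_p$ and $\tau_{p_i}$. So (15) extends by density.

Combining (13), (14) and (15) with $u=v_p$ yields
$$0=\frac{W(v_p,v_{p_i})}{p_i-p}=\int_{S^d}\frac{\tau_{p_i}-\tau_p}{p_i-p}\,\frac{\sin^{d-1}\tau_p}{1-|\nabla\tau_p|^2}\,g_p^2\,d\xi+o(1).$$
By (6), the integral is bounded below by a positive constant. This is a contradiction. Let $E$ be the set of exceptional values in $(0,1/2)$.

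If $p<1/2$ and $p\notin E$, the functions $U_a|_{\Sigma_p}$ are dense in $L^2(S^d)$. It remains to change variables. The center map (10) is a locally Lipschitz bijection from $\Sigma_p\cap M_0$ onto $\mathbb R^d$, with Jacobian at most $K\sigma^{-2d}$. Since $\sin t/\sigma=r_p(x)\le|x|+r_p(0)$, this Jacobian is at most $K(1+|x|)^{2d}$.

By (T), the measure $\mu$ thus corresponds to a measure with bounded density in $\xi$. Together with (12), this gives density in $L^1(\mu)$. For $p\ge1/2$, density follows from Theorem 1. ∎

### 5.5 Sampling and boosting

Put $e_z(x)=[z\in B_x]$, and let $\bar h_\alpha=\sum_j\alpha_je_{x_j}y_j$ be the rule (1) with population neighborhoods. To compare the two rules, define
$$\Gamma_\epsilon(z)=\{x:|\mu(B(x,|x-z|))-p|\le\epsilon\},\qquad\zeta(\epsilon)=\sup_z\mu(\Gamma_\epsilon(z)).$$

**Lemma 6.** *As $\epsilon\to0$, $\zeta(\epsilon)\to0$. Under (3), $\zeta(\epsilon)\le\epsilon^{1-o(1)}$.*

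*Proof.* Let $\epsilon<\min(p,1-p)/2$. There are $r_0,R_0>0$, independent of $\epsilon$, such that every ball of mass within $\epsilon$ of $p$ has radius at least $r_0$ and meets $B(0,R_0)$ without containing it. The boundary of such a ball therefore meets $B(0,R_0)$.

Fix $z$ and a unit vector $\omega$. The balls $B(z+t\omega,t)$ increase with $t$. For almost every $t$ with $z+t\omega\in\Gamma_\epsilon(z)$,
$$\frac d{dt}\mu(B(z+t\omega,t))=\int_{\partial B(z+t\omega,t)}\rho(y)\frac{|y-z|^2}{2t^2}\,dS(y)\ge\frac1{Kt^2}.$$
For the inequality, keep only the part of the sphere within distance $r_0$ of one of its points in $B(0,R_0)$. There $\rho$ is bounded below. Since $d\ge2$, the integral of $|y-z|^2$ over that part is also bounded below, uniformly in $z$ and $t$.

If the center lies in $B(0,R)$ with $R\ge1$, then $t\le R+R_0$. The corresponding values of $t$ thus have measure at most $K\epsilon R^2$. Polar coordinates around $z$ give
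$$\zeta(\epsilon)\le\mu(|x|>R)+K\epsilon R^{d+1}\sup_{B(0,R)}\rho .$$
For the first claim, let $\epsilon\to0$ and then $R\to\infty$. For the second, take $R=K(\log(1/\epsilon))^{1/\beta}$ with $K$ large. ∎

Let $\epsilon_m=|k/m-p|+K\sqrt{(\log m)/m}$ with $K$ large, and let $\zeta_m=\zeta(\epsilon_m)+\sqrt{(\log m)/m}$.

**Lemma 7.** *Let $k/m\to p$, let $A>0$, and let $\Lambda$ be the Lipschitz constant of $\psi$ on $[-A,A]$. With probability at least $1-Km^{-2}$, for all $\|\alpha\|_1\le A$, the numbers $\widehat{\mathcal R}(\alpha)$, $\mathcal R(h_\alpha)$ and $\mathcal R(\bar h_\alpha)$ differ by at most $KA\Lambda\zeta_m$. Here $K$ does not depend on $A$.*

*Proof.* Each of the three uniform estimates below fails with probability at most $Km^{-2}$.

By the Vapnik–Chervonenkis inequality [3], the empirical mass of every open or closed ball is within $K\sqrt{(\log m)/m}$ of its true mass. Then $[j\sim_kx]=e_{x_j}(x)$ whenever $x\notin\Gamma_{\epsilon_m}(x_j)$. This includes the training points $x=x_i$ with $i\ne j$.

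For any fixed function $r$, the functions $r(x)^2-|x-z|^2$ of $x$ lie in one vector space of dimension at most $d+2$. Hence the sets $\{e_z=1\}$, and also the sets
$$\Gamma_\epsilon(z)=\{x:r_{p-\epsilon}(x)\le|x-z|\le r_{p+\epsilon}(x)\},$$
form classes indexed by $z$ whose VC dimension is bounded in terms of $d$. So every $\Gamma_{\epsilon_m}(z)$ has true and empirical mass at most $K\zeta_m$. Replacing $[j\sim_kx]$ by $e_{x_j}(x)$ for all $j$ thus changes both the true risk and the training risk by at most $KA\Lambda\zeta_m$.

Finally, the edges $\langle y,\bar h_\alpha(x)\rangle/C$ lie in $A$ times the symmetric convex hull of the functions $e_z(x)\langle y,y^c\rangle/C$. This class does not depend on the sample, is bounded by $1$, and has Rademacher complexity at most $K\sqrt{(\log m)/m}$. Symmetrization, contraction and the bounded differences inequality show that the training and true risks of $\bar h_\alpha$ differ by at most $KA\Lambda\sqrt{(\log m)/m}$. ∎

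The next lemma adapts the argument of Mukherjee, Rudin and Schapire [12] to clipped steps and to weak classifiers that abstain.

**Lemma 8.** *Let $\|\alpha^\circ\|_1\le A$ with $A\ge1$, and let $0<\epsilon\le1$. Let $T^*$ be the first $T$ with $\widehat{\mathcal R}(\alpha^{(T)})\le\widehat{\mathcal R}(\alpha^\circ)+\epsilon$, and let $g_T=\max_j|\partial_j\widehat{\mathcal R}(\alpha^{(T)})|$. Then*
$$T^*\le A^2\epsilon^{-6},\qquad\|\alpha^{(T^*)}\|_1\le A\epsilon^{-5/2},\qquad g_T\ge\epsilon^{7/2}/A\quad\text{for }T<T^*.$$

*Proof.* Both losses satisfy $|\psi'''|\le\psi''\le|\psi'|\le\psi$ and $\psi(0)\le1$. Also $|\mathrm r_{ij}|\le1$, and the training risk never increases.

Consider one round. Let $\varphi(u)$ be the training risk after a step $u$ in the descent direction of the chosen coordinate. Put $g=-\varphi'(0)>0$, and let $\delta\in(0,1]$ be the length of the step taken. We have $g\le1$, $\varphi''(0)\le1$ and $|\varphi'''|\le\varphi''$. Hence $\varphi''\le3$ on $[0,1]$, and comparison with the step $g/3$ gives
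$$\varphi(0)-\varphi(\delta)\ge g^2/6. \tag{16}$$

Let $\bar u$ be the mean of the density proportional to $\varphi''$ on $[0,\delta]$. The function $\varphi''(u)e^{u/\delta}$ is nondecreasing. So $\bar u$ is at least the mean of the density proportional to $e^{-u/\delta}$, which is $\delta(e-2)/(e-1)\ge2\delta/5$. Since $\varphi'(\delta)\le0$, we have $\int_0^\delta\varphi''\le g$. Therefore
$$\varphi(0)-\varphi(\delta)=g\delta-(\delta-\bar u)\int_0^\delta\varphi''\ge g\bar u\ge\tfrac25g\delta. \tag{17}$$

Put $\Delta_T=\widehat{\mathcal R}(\alpha^{(T)})-\widehat{\mathcal R}(\alpha^\circ)\le1$. Let $S_T$ be $A$ plus the total length of the first $T$ steps. Convexity gives $\Delta_T\le g_TS_T$. For $T<T^*$, (17) then yields
$$\Delta_{T+1}\le\Delta_T\Big(1-\frac25\,\frac{S_{T+1}-S_T}{S_T}\Big)\le\Delta_T\Big(\frac{S_T}{S_{T+1}}\Big)^{2/5}.$$
Thus $S_T\le A\Delta_T^{-5/2}$ and $g_T\ge\Delta_T^{7/2}/A$ for $T<T^*$, which proves the third claim.

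If $T^*\geq1$, then $\|\alpha^{(T^*)}\|_1\le S_{T^*-1}-A+1$, which proves the second claim. Finally, (16) gives $\Delta_{T+1}\le\Delta_T-\Delta_T^7/(6A^2)$. So $\Delta_T^{-6}$ starts from at least $1$ and grows by at least $A^{-2}$ in each round before $T^*$, while staying below $\epsilon^{-6}$. This proves the first claim. ∎

### 5.6 Proof of Theorem 3

*Calibration.* For every $\epsilon>0$ there is $\epsilon'\in(0,\min(\epsilon,1)]$ such that
$$\mathcal R(h)\le\mathcal R^*+\epsilon'\quad\text{implies}\quad L(h)\le L^*+\epsilon .$$
For $C=2$, this is the classification calibration of the two losses [24].

For $C\ge3$, condition (P) makes $v\mapsto\sum_cP_c(x)\psi(v_c/(C-1))$ strictly convex and coercive on $\{\sum_cv_c=0\}$, for almost every $x$. At its minimizer, $P_c(x)\psi'(v_c/(C-1))$ does not depend on $c$, so the $v_c$ are ordered like the posteriors (as in [18]). If $\mathcal R(h^i)\to\mathcal R^*$, every subsequence of $(h^i)$ has a further subsequence converging to this minimizer almost everywhere. Hence $L(h^i)\to L^*$, which proves the implication.

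*A finite comparator.* There are $a_1,\dots,a_C\in L^1$ such that $h=\sum_c(\mathcal Aa_c)\,y^c$ satisfies $\mathcal R(h)<\mathcal R^*+\epsilon'/4$. Indeed, by dominated convergence, $\mathcal R^*$ is approached by bounded classifiers, and then by smooth compactly supported ones. The vectors $y^c$ span the vectors of sum zero. In case (a) we apply Theorem 1. In case (b) we apply Theorem 2 and the Lipschitz property of the logistic loss.

We now use Maurey's sampling argument [25]. Draw $z_1,\dots,z_\ell$ independently from $|a_c|/\|a_c\|_{L^1}$. The function
$$\frac{\|a_c\|_{L^1}}{\ell}\sum_{i=1}^\ell\operatorname{sign}(a_c(z_i))\,e_{z_i}$$
is bounded by $\|a_c\|_{L^1}$. Its expected squared distance to $\mathcal Aa_c$ in $L^2(\mu)$ is at most $\|a_c\|_{L^1}^2/\ell$. Hence some finite sum $\sum_i\theta_ie_{z_i}y^{c(i)}$ has risk below $\mathcal R^*+\epsilon'/4$.

By Lemma 6, each $\Gamma_0(z_i)$ is a null set. By dominated convergence, the strict inequality therefore persists when each $z_i$ moves in a small neighborhood.

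Almost surely, for all large $m$, the $i$-th neighborhood contains an example of class $c(i)$ when $C\ge3$. When $C=2$, an example of either class will do, since $y^2=-y^1$. We obtain coefficients $\alpha^\circ$ with
$$\|\alpha^\circ\|_1\le A:=1+\sum_i|\theta_i|,\qquad\mathcal R(\bar h_{\alpha^\circ})<\mathcal R^*+\epsilon'/4 .$$

*Boosting.* By Lemmas 6 and 7 and the Borel–Cantelli lemma, almost surely $\widehat{\mathcal R}(\alpha^\circ)\le\mathcal R^*+\epsilon'/2$ for all large $m$. Apply Lemma 8 with accuracy $\epsilon'/4$. For $T\ge T_0:=A^2(4/\epsilon')^6$, it gives $\widehat{\mathcal R}(\alpha^{(T)})\le\mathcal R^*+3\epsilon'/4$.

Since $\|\alpha^{(T)}\|_1\le T$, Lemma 7 gives $\mathcal R(h_T)\le\mathcal R^*+\epsilon'$ for each fixed $T\ge T_0$ and all large $m$. This proves item 1.

A round that starts with $\widehat{\mathcal R}>\mathcal R^*+\epsilon$ comes before $T^*$. Put $\gamma=(\epsilon'/4)^{7/2}/(2A)$. Then
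$$2\gamma\le g_T=\frac C{(C-1)^2}\,(w_j^++w_j^-)\,\Big|\frac{w_j^+}{w_j^++w_j^-}-\frac1C\Big| .$$
The first factor is at most $2$, the last is at most $1$, and $w_j^++w_j^-\le\|w\|_1\le1$. This proves item 2.

Finally, Hoeffding's inequality gives, with probability at least $1-m^{-2}$,
$$L(\hat h)\le\min_{T\le m}L(h_T)+K\sqrt{(\log m)/m}. \tag{18}$$
Together with item 1, this shows that $L(\hat h)\to L^*$ almost surely. ∎

### 5.7 Proof of Theorem 4

We identify labels with signs $Y_j=\pm1$ and classifiers with their first coordinate. The logistic risk is minimized pointwise by $f^*$. The bound $\psi''\le1/4$ and Pinsker's inequality give, respectively,
$$\mathcal R(h)-\mathcal R^*\le\tfrac18\|h-f^*\|^2_{L^2(\mu)},\qquad L(h)-L^*\le\sqrt{2(\mathcal R(h)-\mathcal R^*)}. \tag{19}$$

Define $R$ by $R^\beta=(\log m)/(c_2+2^\beta c_1)$. Multiply $f^*$ by a smooth cutoff that equals $1$ on $B(0,R)$, is supported in $B(0,R+1)$, and has derivatives bounded uniformly in $R$. Since (3) implies (T), Theorem 1 represents the product as $\mathcal Aa$, with $\|a\|_{L^1}+\|a\|_{L^2}\le m^{o(1)}$.

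For $|x|\le R$, the ball $B_x$ lies in $B(0,2R+r_p(0))$. Set $a$ to zero outside this last ball. We still have $\mathcal Aa=f^*$ on $B(0,R)$ and $|\mathcal Aa|\le m^{o(1)}$ everywhere. By (3),
$$\|\mathcal Aa-f^*\|^2_{L^2(\mu)}\le m^{-\vartheta+o(1)},\qquad V:=\int\frac{a^2}\rho\le m^{1-\vartheta+o(1)} .$$

Take $\alpha_j^\circ=Y_ja(x_j)/(m\rho(x_j))$. For every $x$, the score $\bar h_{\alpha^\circ}(x)$ has mean $\mathcal Aa(x)$ and variance at most $V/m$. By (19),
$$\mathbb E\,\mathcal R(\bar h_{\alpha^\circ})-\mathcal R^*\le m^{-\vartheta+o(1)}. \tag{20}$$
Likewise, $\|\alpha^\circ\|_1$ has mean $\|a\|_{L^1}$ and variance at most $V/m$. By Chebyshev's inequality, it is at most $A:=\lceil\|a\|_{L^1}\rceil+1=m^{o(1)}$, except with probability at most $m^{-\vartheta+o(1)}$.

Apply Lemma 8 with $\epsilon=m^{-1/7}$. For large $m$, it gives $T^*\le m^{6/7+o(1)}\le m$ and $\|\alpha^{(T^*)}\|_1\le Am^{5/14}$. By Lemma 6, $\zeta_m\le m^{-1/2+o(1)}$. Lemma 7, with radius $Am^{5/14}$ and $\Lambda\le1$, then yields
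$$\mathcal R(h_{T^*})\le\mathcal R(\bar h_{\alpha^\circ})+m^{-1/7}+KAm^{5/14}\zeta_m\le\mathcal R(\bar h_{\alpha^\circ})+m^{-1/7+o(1)},$$
again except with probability at most $m^{-\vartheta+o(1)}$. On the exceptional event, the excess error is at most $1$. The first bound now follows from (18), (19), (20) and Jensen's inequality.

For the constrained minimizer with radius $A$, Lemma 7 bounds the risk by $\mathcal R(\bar h_{\alpha^\circ})+m^{-1/2+o(1)}$, outside an event of the same order of probability. Since $\vartheta<1/2$, the same validation argument gives the second bound. ∎
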